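\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,semicolon]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title{Learning the Selector of Graded Sparse Mechanisms:\\
Minimax Rates from a Population of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graded sparse mechanism reads a few elements of a system strongly and the others weakly, with weights assigned by a selector. Kozdoba and Mannor developed the learning theory for a given selector, and asked what happens when it is unknown and shared by agents whose mechanisms differ. We determine the minimax risk of this problem, up to constant factors and over all learners. There are $m$ source agents with $n$ labels each, a target agent with $N$ labels, $e^V$ candidate selectors, and mechanisms of dimension $p\ge3$. Every agent has its own design, and no diversity of the agents is assumed. For $V\ge N$ and exact labels, the price of the unknown selector is $V/(mn)+(V/(mn^2))^{1/p}$, so the population is worth its number of within-agent pairs and two labels per agent suffice. For noisy labels and $m\ge n^3V$, the price is $(V/(mn^2))^{1/(p+4)}$ if the designs are known. If they are unknown it is $(n\min\{n,\ln(m/V)\})^{-1/p}$: further agents help only logarithmically, and no number of them removes an error of $n^{-2/p}$. We also give the rates for $V<N$. The same rates govern the learning of a shared representation in $[0,1]^p$ with Lipschitz task heads.
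\end{abstract}

\section{Introduction}\label{sec:intro}

An agent in a flock, a crowd or a particle simulator reacts to a handful of other elements, and which ones they are changes from moment to moment. \citet{km} describe this by two maps. A \emph{selector} reads the state of the system and puts a weight on each element. A \emph{mechanism} reads the weighted values and returns the agent's response. They show that their axioms for a mechanism define exactly the Lipschitz functions of a matching distance. When the selector is given and keeps at most $k$ elements, $N$ exact labels learn the mechanism at the rate $N^{-1/p}$, where $p=2k-1$, or $p=k$ for uniform weights.

Outside a simulator the selector is seldom given, and studies of animal groups put much of their effort into inferring it \citep{ballerini,heras}. Learning it is the first open question of \citet{km}. They single out the structure that should make this possible: all agents share the selector, although each may have a mechanism of its own.

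We formalize the question as follows. Agents are drawn independently from a population. Each has a mechanism and a \emph{design}, the law of the states it meets, and all use one unknown selector from a family of size at most $e^V$. The learner sees $n$ labelled states from each of $m$ source agents and $N$ from a target agent, and must predict the target's response. One could score a candidate selector by fitting a mechanism to every source. For accuracy $\varepsilon$ this takes at least $\varepsilon^{-p}$ labels per source, and $p$ is in the tens for a typical flock. We therefore ask what is learned from many agents, each observed too briefly for its own mechanism to be learned.

\paragraph{Exact labels.} A wrong selector is exposed by two states of one agent that it maps close together and whose labels differ. We show that the information in the population is measured by the number $mn^2$ of within-agent pairs (Theorem~\ref{thm:exact}). In particular, two labels per agent are enough.

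\paragraph{Noisy labels.} With noise, no pair refutes a selector, and selectors must be compared by the variance they explain. If the designs are known, pairs still suffice (Theorem~\ref{thm:known}). If they are unknown, a close pair may be a rare coincidence of an agent with a diffuse design, or a routine event for an agent with a clumped one. We show that clumps can be arranged to cancel, exactly, everything that the diffuse part reveals about the selector. We also give an estimator that sees through the clumps as far as is possible. The two bounds match, and the number of agents enters only through its logarithm (Theorem~\ref{thm:unknown}).

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
labels & designs & price of the unknown selector & least $n$ for price $\varepsilon$, $m$ unlimited\\
\midrule
exact & known or unknown & $V/(mn)+(V/(mn^2))^{1/p}$ & $2$ suffice\\
noisy & known & $(V/(mn^2))^{1/(p+4)}$ & $2$ suffice\\
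noisy & unknown & $(n\min\{n,\ln(m/V)\})^{-1/p}$ & of order $\varepsilon^{-p/2}$\\
\bottomrule
\end{tabular}
\caption{The term added to the known-selector rate when $V\ge N$, up to constants and capped at $1$. The noisy rows are for $m\ge n^3V$.}
\end{table}

Our contributions are the following.
\textbf{(i)} \emph{Exact labels.} We determine the minimax risk as a function of all four parameters $m,n,N,V$.
\textbf{(ii)} \emph{Noisy labels.} We determine it for $m\ge n^3V$, with known and with unknown designs. The second case is the main result.
\textbf{(iii)} \emph{Graded selectors and other representations.} The upper bounds hold under every sparsity profile, do not depend on the number of elements, and apply to any shared representation with Lipschitz heads (Section~\ref{sec:graded}).

\section{Literature}\label{sec:lit}

\paragraph{Shared representations.} The general theory begins with \citet{baxter}. The bounds for nonlinear representations in \citet{maurer}, \citet{tripuraneni} and \citet{zhang} contain the cost of fitting a head to each source task, a term that does not decrease with the number of tasks. The last two also assume task diversity. For linear representations and heads, \citet{niu} find the optimal rate of subspace recovery for well-represented populations, and one of its two terms decays with $mn^2$. Theorems~\ref{thm:exact} and~\ref{thm:known} show the same count of pairs at work for nonparametric heads and arbitrary designs.

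\paragraph{Few labels per task.} The closest work is \citet{aliakbarpour}, who ask how many tasks are needed at a given number of samples per task. For realizable binary classification they show that it suffices for each task to supply as many samples as a certificate of non-realizability has points. They bound the number of tasks at that sample size, and treat the agnostic case with samples large enough to evaluate a head. Our test for exact labels is theirs, with certificates of size two, and its analysis is a birthday argument of the kind used in monotonicity testing \citep{fischer}. For Lipschitz heads we add the whole trade-off between tasks and samples, lower bounds against all learners, and the noisy case below the sample size that evaluates a head.

\paragraph{Functionals and moment matching.} With a known design, explained variance is a quadratic functional, and the statistic and exponent of Theorem~\ref{thm:known} come from that theory \citep{laurent,ingster}. Polynomial estimators and the dual method of matching Poisson mixtures were developed for discrete distributions by \citet{valiant}, \citet{jiao} and \citet{wu}. A logarithmic gain in the population size followed by a floor is known for learning a population of coin biases \citep{tian,vinayak}. \citet{aronow} use moment matching to show that a rough design slows the estimation of a noise variance. Theorem~\ref{thm:unknown} belongs to this tradition. Its new step is to match exponentially many populations at once, each Lipschitz under a different selector, against one background of small mass.

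\section{Populations and Charts}\label{sec:setting}

\subsection{The learning problem}

\paragraph{Mechanisms.} We use the conservative class of \citet{km} on the values $[-\frac12,\frac12]$. A configuration $(x,\mu)$ consists of $d$ values and a probability vector of weights. Its atoms are the pairs $(x_i,\mu_i)$ with $\mu_i>0$. The distance $D$ between two configurations is the least cost of a partial matching of their atoms. A matched pair costs $\min(\mu_i,\mu'_j)\abs{x_i-x'_j}+\frac12\abs{\mu_i-\mu'_j}$, and an unmatched atom costs half its weight. Thus $D\le1$. By \citet[Theorem 3.2]{km}, a function satisfies their axioms with constant $1$ if and only if it is $1$-Lipschitz for $D$. Let $\cG$ be the set of such functions with values in $[-1,1]$. The tail $T_k(\mu)$ is the weight outside the $k$ heaviest elements.

\paragraph{Agents.} A state $\omega\in\cS$ has values $x(\omega)$, and a selector $c$ maps states to weight vectors. An \emph{agent} is a law of a pair $(\omega,y)\in\cS\times[-1,1]$. Its design $P$ is the law of $\omega$, and its response is $g(\omega)=\E[y\mid\omega]$. Its labels are \emph{exact} if $y=g(\omega)$. All maps are assumed measurable.

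\begin{definition}[Population and risk]
A population with selector $c^*$ is a probability law on agents under which almost every agent has $g(\omega)=f(x(\omega),c^*(\omega))$ for some $f\in\cG$ of its own. Draw $m$ sources and a target independently from it. A learner, possibly randomized, knows a family $\cC\ni c^*$ with $\ln\abs{\cC}\le V$. It receives $n$ independent pairs from each source and $N$ from the target, and returns $\hat g$. Its risk is $\E\int\abs{\hat g-g}\,dP$, where $(P,g)$ belong to the target.
\end{definition}

Throughout, $m\ge1$, $V\ge1$, $2\le n\le N$ and $N\ge4$. For the minimax statements we fix one of two types of selector:
\begin{itemize}
\item at most $k\ge2$ positive weights, with $p=2k-1$;
\item at most $k\ge3$ positive weights, all equal, with $p=k$.
\end{itemize}
The minimax risk is
\[
\cR=\sup_{\cS,\,\cC}\ \inf_{\text{learner}}\ \sup_{\text{population}}\ \E\int\abs{\hat g-g}\,dP ,
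\]
where $\cC$ ranges over families of at most $e^V$ selectors of that type. We write $\cR^{\rm exact}$ when the labels are exact. For general labels we write $\cR^{\rm known}$ if the learner is also told the design of each agent drawn, and $\cR^{\rm unknown}$ if it is not.

\subsection{Charts}

The upper bounds use only the following structure.

\begin{definition}[Chart]\label{def:chart}
A chart of a selector $c$ is a pair of maps known to the learner, the coordinates $u_c:\cS\to[0,1]^p$ and the slack $\sigma_c:\cS\to[0,1]$. A population \emph{fits} the chart of $c^*$ with constant $L\ge1$ if almost every agent has an $L$-Lipschitz $F:([0,1]^p,\norm{\cdot}_\infty)\to\mathbb R$ with
\[
\abs{g-F\circ u_{c^*}}\le\sigma_{c^*} .
\]
Its mean slacks are $\tau_1=\E\int\sigma_{c^*}\,dP$ and $\tau_2=(\E\int\sigma_{c^*}^2\,dP)^{1/2}$.
\end{definition}

\begin{lemma}[The strata are cubes]\label{lem:chart}
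(i) For every $k$, every selector $c$ has a chart with $p=2k-1$ and $\sigma_c=T_k\circ c$, which all populations with selector $c$ fit with $L=k$. If $c$ is always uniform on its support, one can take $p=k$ and $L=2k$.

(ii) For each of the two types there is a map $\iota$ from $[0,1]^p$ to configurations of that type on $k$ elements such that $D(\iota(u),\iota(u'))\ge\norm{u-u'}_\infty/(4k^2)$.
\end{lemma}

\section{Complexity}\label{sec:complexity}

In each theorem the upper bound holds for every family of at most $e^V$ charts of dimension $p\ge3$ and every population that fits one of them with constant $L$. The constant $C$ is absolute. The constants in $\asymp$ in the theorems depend on $k$ only. The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\subsection{Exact labels}

\begin{theorem}[Exact labels]\label{thm:exact}
Let $s=\min\{1,V/N\}$ and
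\[
r_{\rm exact}=N^{-1/p}+\min\Bigl\{s,\ \frac{V}{mn}+s^{1-2/p}\Bigl(\frac{V}{mn^2}\Bigr)^{1/p}\Bigr\}.
\]
With exact labels and unknown designs, some learner has risk at most $C(\tau_1+L\,r_{\rm exact})$. Moreover $\cR^{\rm exact}\asymp r_{\rm exact}$, and the lower bound holds even when all agents have the same known design.
\end{theorem}

The first term is the rate with the selector given. The term $s$ is what the target pays to find the selector alone. For $V\ge N$, the target attains the known-selector rate exactly when $mn^2\gtrsim VN$ and $mn\gtrsim VN^{1/p}$. At $N=n$ all agents have the same role, and the rate becomes $\min\{1,n^{-1/p}+V/(mn)\}$.

\subsection{Noisy labels}

\begin{theorem}[Known designs]\label{thm:known}
Let $m\ge n^3V$ and
\[
r_{\rm known}=N^{-1/(p+2)}+\min\Bigl\{\sqrt{V/N},\ \Bigl(\frac{V}{mn^2}\Bigr)^{1/(p+4)}\Bigr\}.
\]
Some learner that is told the designs has risk at most $C(\tau_2+L\,r_{\rm known})$, and $\cR^{\rm known}\asymp r_{\rm known}$.
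\end{theorem}

\begin{theorem}[Unknown designs]\label{thm:unknown}
Let $m\ge n^3V$ and
\[
r_{\rm unknown}=N^{-1/(p+2)}+\min\Bigl\{\sqrt{V/N},\ \bigl(n\min\{n,\ln(m/V)\}\bigr)^{-1/p}\Bigr\}.
\]
Some learner that is not told the designs has risk at most $C(\tau_2+L\,r_{\rm unknown})$, and $\cR^{\rm unknown}\asymp r_{\rm unknown}$.
\end{theorem}

Both upper bounds also hold for the root mean squared error. Both lower bounds use labels in $\{-1,1\}$, so knowing the law of a label given its mean does not help.

To compare the theorems, give the target the $N\asymp\varepsilon^{-(p+2)}$ labels that would reach accuracy $\varepsilon$ with the selector given, and let $V\ge N$. With known designs, accuracy of order $\varepsilon$ is reached from $m\asymp V\varepsilon^{-(p+4)}$ sources with two labels each. With unknown designs it requires $n\gtrsim\varepsilon^{-p/2}$ for every $m$, since the minimax risk is nonincreasing in $m$. At that sample size it requires $\ln(m/V)\gtrsim\varepsilon^{-p/2}$. If $m/V$ is polynomial in $1/\varepsilon$, it requires $n\gtrsim\varepsilon^{-p}/\ln(1/\varepsilon)$. Thus information about the designs alone, which involves no labels, reduces the labels needed per source from a power of $1/\varepsilon$ to two.

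The floor $n^{-2/p}$ is a failure of identification. The proof builds exponentially many populations, with different selectors, in which the $n$ observations of a source have exactly the same law.

\subsection{Graded selectors, infinite families and other representations}\label{sec:graded}

\paragraph{Profiles.} By Lemma~\ref{lem:chart}(i) the upper bounds apply to selectors of full support, at any level $k\ge2$. The bias is the mean or root mean square of $T_k$ under the true selector, and nothing is assumed about the tails of the other candidates. For example, suppose $\E T_k\le Ae^{-\beta k}$ and $n_*:=\min\{N,mn^2/V\}\ge2$. Theorem~\ref{thm:exact} at $k=\max\{2,\lceil\sqrt{\ln n_*/(2\beta)}\rceil\}$ gives risk at most a constant, depending on $A$ and $\beta$, times
\[
V/(mn)+\sqrt{\ln n_*}\;e^{-\sqrt{\beta\ln n_*/2}} .
\]
This is the exponent of \citet[Theorem 4.5]{km}, with $n_*$ as the sample size.

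\paragraph{Infinite families.} Divide an infinite family into $e^V$ groups and keep one representative $c$ of each. Add to its slack the width $\sup_{c'}\frac12\norm{c(\omega)-c'(\omega)}_1$ of its group, and cap the sum at $1$. Changing the weights moves a configuration by at most half their $\ell^1$ distance, so every population with a selector in the group fits this chart. Discontinuous selectors are allowed. For a ball of unknown bounded radius, divide the radii into $N$ equal intervals. If the distances to the other elements have bounded intensity, the width vanishes outside an event of probability $O(1/N)$. Since $V=\ln N$, an unknown radius leaves the known-selector bounds unchanged up to constants.

\paragraph{Other representations.} With $\sigma_c=0$, Definition~\ref{def:chart} is the general model of a shared representation $u_c$ with Lipschitz heads. The lower bounds hold in that model too, by taking $\iota$ to be the identity in their proofs. The three rates are therefore also its minimax rates.

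\section{Conclusions and Future Work}

A shared selector can be learned from agents none of whose mechanisms can be learned. Two labels per agent suffice if the labels are exact or the designs are known. If neither holds, the labels per agent must grow with the accuracy, however many agents there are.

Several questions remain. The noisy rates are determined here only for $m\ge n^3V$. The lower bounds concern exactly sparse selectors and the worst family of a given size, and the one for unknown designs uses designs with atoms. Particular families or regular designs may be easier. The guarantees concern prediction, because without an assumption on the mechanisms the weights themselves are not identifiable. Finally, our learners enumerate $\cC$, and it is open for which rich families the rates can be attained in time polynomial in $V$.

\appendix

\section{Proofs for Section~\ref{sec:setting}}

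\begin{proof}[Proof of Lemma~\ref{lem:chart}]
(i) Crop $(x(\omega),c(\omega))$ to its $k$ heaviest elements and renormalize, padding with elements of weight zero if necessary. Matching each kept atom to itself shows that the crop is within $T_k$ of the configuration. Let $u_c$ list the $k$ values, shifted to $[0,1]$, and the first $k-1$ weights. Matching two crops index by index gives
\[
D\le\norm{x-x'}_\infty+\tfrac12\norm{\mu-\mu'}_1\le k\norm{u-u'}_\infty .
\]
So a mechanism evaluated at the crop is a $k$-Lipschitz function of $u_c$, and it extends to the cube by McShane's theorem.

For uniform weights the crop has $j\le k$ equal atoms. Put $u_1=(2j-2+x_1+\frac12)/(2k)$, $u_i=x_i+\frac12$ for $2\le i\le j$, and $u_i=0$ for $i>j$. Crops with the same $j$ have $D\le\norm{x-x'}_\infty\le2k\norm{u-u'}_\infty$. Crops with different $j$ have $D\le1\le2k\norm{u-u'}_\infty$.

(ii) Take $x_i=-\frac12+(2i-2+u_i)/(2k)$ for $i\le k$. For free weights take $\mu_i=(1+u_{k+i})/(2k)$ for $i<k$ and let $\mu_k$ be the remainder. For uniform weights take $\mu_i=1/k$. All weights are at least $1/(2k)$, and values of different indices are at least $1/(2k)$ apart. A matching other than the identity therefore costs at least $1/(4k^2)$. The identity costs at least $\norm{u-u'}_\infty/(4k^2)$.
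\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}

Write $X=V/(mn^2)$. In this appendix $\lesssim$ and $\asymp$ hide absolute constants, and $c_0$ is a positive absolute constant that may change from line to line. For the two sparse types the slack is zero, so the upper bounds on $\cR$ follow from Lemma~\ref{lem:chart}(i).

\subsection{Exact labels}

Call $c$ \emph{consistent} with the sample of one agent if every two of its observations satisfy
\[
\abs{y-y'}\le L\norm{u_c(\omega)-u_c(\omega')}_\infty+\sigma_c(\omega)+\sigma_c(\omega').
\]
The true selector is consistent almost surely.

Fix $\lambda\in(0,1]$ and take the coarsest partition of $[0,1]^p$ into equal dyadic cubes of side at most $\lambda/L$. It has $G_\lambda\le(2L/\lambda)^p$ cubes, and their preimages under $u_c$ are the \emph{cells}. A state is \emph{tame} if $\sigma_c\le\lambda$. For a given agent, take a median of $g$ on the tame part of each cell. A tame state is \emph{bad} if $g$ differs there from this median by more than $3\lambda$. Let $\beta_\lambda(c)$ be the mass of the bad states under the agent's design.

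\begin{lemma}[Birthday bound]\label{lem:birthday}
For $n'\ge2$, the probability that $c$ is consistent with $n'$ observations of an agent is at most $\exp(-c_0\,\phi(\beta_\lambda(c)))$, where $\phi(\beta)=n'^2\beta^2/(G_\lambda+n'\beta)$.
\end{lemma}

\begin{proof}
Let $\beta_i$ be the bad mass in cell $i$. At least half of it lies on one side of the median, in a set $A_i$. The tame states of the cell at the median or on its other side form a set $A_i'$ of mass at least $\beta_i/2$. A sample that meets both sets is inconsistent, because the two labels differ by more than $3\lambda$.

Looking for $A_i$ in one half of the sample and for $A'_i$ in the other, the probability of not meeting both is at most $1-(1-e^{-x_i})^2$, with $x_i=n'\beta_i/6$. This is at most $\exp(-c_0x_i^2/(1+x_i))$: the ratio of its negative logarithm to $x_i^2/(1+x_i)$ is positive, continuous, and tends to $1$ at $0$ and at $\infty$.

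Multinomial counts are negatively associated \citep{joagdev}, and these events are decreasing in disjoint sets of counts. So the probability of their intersection is at most the product of their probabilities. Jensen's inequality for the convex function $x^2/(1+x)$, over the $G_\lambda$ cells, gives the claim.
\end{proof}

\paragraph{The basic learner.} Take a group of $m'$ agents that includes the target, $n'$ observations of each with $2\le n'\le\lfloor N/2\rfloor$, and a cap $h\in(0,1]$. Among the selectors consistent with every agent of the group, let $\hat c$ minimize the pooled empirical mean of $\min(\sigma_c,h)$. Ties are broken by a fixed order on $\cC$.

Keep an odd number $N'\ge N/2-1$ of unused observations of the target. To predict at $\omega$, add $\omega$ to their states and order the $N'+1$ points at random. Repeatedly pair two unpaired points whose coordinates $u_{\hat c}$ share the smallest dyadic cube, taking equal coordinates first and breaking ties by the order. Predict the label of the partner of $\omega$. Let $\Delta\le2$ be the absolute error at a fresh state of the target.

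\begin{lemma}\label{lem:basic}
For $0\le\lambda_0\le h$,
\[
\int_{\lambda_0}^h\Pr(\Delta>6\lambda)\,d\lambda\lesssim\tau_1+LN^{-1/p}+h\min\Bigl\{1,\frac V{m'n'}\Bigr\}+\int_{\lambda_0}^h\min\Bigl\{1,\sqrt{\frac{VG_\lambda}{m'n'^2}}\Bigr\}d\lambda .
\]
\end{lemma}

\begin{proof}
\emph{The pairing.} Condition on the target and on $\hat c$. By exchangeability, the test state and its partner both have law $P$. At most one point of each cell is paired outside it, so the two lie in different cells with probability at most $2G_\lambda/N$. If they share a cell and both are tame and not bad, then $\Delta\le6\lambda$. Hence
\[
\Pr(\Delta>6\lambda)\le\min\{1,2G_\lambda/N\}+2\,\E\beta_\lambda(\hat c)+2\Pr(\sigma_{\hat c}(\omega)>\lambda).
\]
The first term integrates to $O(LN^{-1/p})$.

\emph{The bad mass.} Condition on the agents, and let $\bar\beta(c)$ be the average of $\beta_\lambda(c)$ over the group. By Lemma~\ref{lem:birthday} and the convexity of $\phi$, a selector $c$ is consistent with the group with probability at most $e^{-x_c}$, where $x_c=c_0m'\phi(\bar\beta(c))$. A union bound gives $\Pr(x_{\hat c}>V+x)\le e^{-x}$, so $\E x_{\hat c}\le2V$. The rule for $\hat c$ is symmetric in the agents, so $\E\bar\beta(\hat c)$ equals the target's $\E\beta_\lambda(\hat c)$. Jensen's inequality gives $m'\phi(\E\beta_\lambda(\hat c))\lesssim V$, that is,
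\[
\E\beta_\lambda(\hat c)\lesssim\frac V{m'n'}+\sqrt{\frac{VG_\lambda}{m'n'^2}} .
\]
Also $\beta_\lambda\le1$.

\emph{The slack.} Independent variables $Y_i\in[0,1]$ satisfy $\E\exp\sum_i(\frac12\E Y_i-Y_i)\le1$. Apply this, given the agents, to the $m'n'$ observed values of $\min(\sigma_c,h)/h$. The expected maximum over $c$ of the sum in the exponent is then at most $V$. The empirical mean of $\hat c$ is at most that of $c^*$, so by symmetry again
\[
\int_0^h\Pr(\sigma_{\hat c}(\omega)>\lambda)\,d\lambda=\E\min(\sigma_{\hat c}(\omega),h)\le\min\Bigl\{h,\ 2\tau_1+\frac{2hV}{m'n'}\Bigr\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:exact}]
Let $\hat g_1$ be the basic learner on the target alone, with $n'=\lfloor N/2\rfloor$. Since $\sqrt{VG_\lambda}\le V+G_\lambda$, its error satisfies
\begin{equation}\label{eq:solo}
\E\min(\Delta_1,6h)\lesssim\tau_1+LN^{-1/p}+sh .
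\end{equation}
At $h=1$ this is the first branch of the minimum.

For the second branch, let $\hat g_2$ be the basic learner on all $m+1$ agents, with $n'=\min\{n,\lfloor N/2\rfloor\}\ge n/3$ and cap $1$. Put $\lambda_0=2L(X/s^2)^{1/p}$. Since $p\ge3$,
\[
\int_{\lambda_0}^\infty\sqrt X\,(2L/\lambda)^{p/2}\,d\lambda=\frac{s\lambda_0}{p/2-1}\le2s\lambda_0 .
\]
Lemma~\ref{lem:basic} therefore gives $\E(\Delta_2-6\lambda_0)_+\lesssim\tau_1+LN^{-1/p}+V/(mn)+s\lambda_0$. (The left side is zero if $\lambda_0>1$.)

Run $\hat g_1$ with $h=\min\{1,2\lambda_0\}$ and clip it to the interval $[\hat g_2-6\lambda_0,\hat g_2+6\lambda_0]$. Comparing with the clipped value of $g$, the error is at most $\min(\Delta_1,12\lambda_0)+(\Delta_2-6\lambda_0)_+$. Now use \eqref{eq:solo} and $s\lambda_0=2Ls^{1-2/p}X^{1/p}$.
\end{proof}

\subsection{Selection from noisy labels}

Bisect $[0,1]^p$ repeatedly, cycling through the coordinates. A box of depth $j$ has diameter at most $2\cdot2^{-j/p}$. Fix a depth $J$ and put $G=2^J$. For a given agent, let $\Pi_c$ be the projection in $L^2(P)$ onto the functions that are constant on the preimages under $u_c$ of the boxes of depth $J$. Norms of functions of the state are those of $L^2(P)$. Put $A(c)=\E\norm{g-\Pi_cg}^2$, the mean over the population. Then
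\[
A(c^*)\lesssim\tau_2^2+L^2G^{-2/p}.
\]

The regressogram for $c$ averages the target's labels in each cell and is zero in empty cells. A cell of mass $a$ adds at most $a[2/(Na)+(1-a)^N]\le3/N$ to its mean squared distance from $\Pi_cg$. Its mean squared error is thus at most $A(c)+3G/N$.

For the branch $\sqrt{V/N}$ of both theorems, take $G\asymp N^{p/(p+2)}$. Fit a regressogram for every $c$ on half of the target's sample, and keep the one of least squared loss on the other half. For bounded labels and predictors, the mean squared error of this choice is at most twice that of the best candidate plus $O((1+\ln\abs\cC)/N)$ \citep[Theorem 7.1]{gyorfi}. This gives $O(\tau_2^2+L^2N^{-2/(p+2)}+V/N)$.

For the other branch we choose $\hat c$ from the sources by the median of means, and use its regressogram.

\begin{lemma}[Selection]\label{lem:select}
Let $m\ge3V$. Suppose that each $c$ has a statistic $Z_c$, computed from one source, with
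\[
\E Z_c^2\le\Theta^2,\qquad \E Z_c\le\E\norm{\Pi_cg}^2,\qquad \E Z_{c^*}\ge\E\norm{\Pi_{c^*}g}^2-\eta .
\]
Then some rule has $\E A(\hat c)\le A(c^*)+\eta+C\Theta\sqrt{V/m}$.
\end{lemma}

\begin{proof}
Form $q=\lceil V\rceil+1\le3V$ blocks of $\lfloor m/q\rfloor$ sources, and let $\hat c$ maximize the median of the block means of $Z_c$. By Chebyshev's inequality, a block mean deviates from $\E Z_c$ by more than $x\Theta\sqrt{2q/m}$ with probability at most $x^{-2}$. The median does so with probability at most $(2/x)^q$. For $x\ge2e$, some median does so with probability at most $(2e/x)^2$. The largest deviation therefore has mean $O(\Theta\sqrt{V/m})$. Finally, $A(c)\le\E\norm g^2-\E Z_c$ for every $c$, and at $c^*$ the right side is at most $A(c^*)+\eta$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:known}]
Split a source's sample into two parts of size $n_0=\lfloor n/2\rfloor$. On each cell $E$ of positive mass, let $\tilde g_i$ be the mean of $y\mathbf 1_E(\omega)/P(E)$ over part $i$. Put $Z_c=\langle\tilde g_1,\tilde g_2\rangle$. Given the agent, its mean is $\norm{\Pi_cg}^2$.

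Given also the second part, $Z_c$ is the average of $y\tilde g_2(\omega)$ over the first. Its variance is then at most $\norm{\tilde g_2}^2/n_0$. Its mean is the average of $y\,\Pi_cg(\omega)$ over the second part, which lies in $[-1,1]$. Since $\E\norm{\tilde g_2}^2\le1+G/n_0$, we have $\E Z_c^2\le2+G/n_0^2$. By Lemma~\ref{lem:select} the mean squared error is
\[
\lesssim\tau_2^2+L^2G^{-2/p}+G/N+\sqrt{V/m}+\sqrt{GX}.
\]
Take $G\asymp\min\{N^{p/(p+2)},X^{-p/(p+4)}\}$. The hypothesis $m\ge n^3V$ gives $X\ge(V/m)^{5/3}$, so $\sqrt{V/m}\le X^{2/7}\le X^{2/(p+4)}$.
\end{proof}

\subsection{Unknown designs}

The last statistic divides by the masses of the cells. We replace the reciprocal by a polynomial, and do so in the Haar expansion. The approximation error then multiplies only local differences of $g$, which are small under the true selector.

\begin{lemma}[A polynomial reciprocal]\label{lem:poly}
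For integers $r,K$ with $1\le K\le r/2$ there is a polynomial $\psi$ with $\psi(0)=1$ such that
\[
0\le\psi(a)\le1,\qquad a\psi(a)\le\frac8{rK}\qquad(0\le a\le1).
\]
The polynomial $\chi(a)=(1-\psi(a))/a$ has an unbiased estimator from $2r$ Bernoulli$(a)$ trials whose root mean square is $O(72^K/(a+1/r))$.
\end{lemma}

\begin{proof}
Let $\mathsf T_K$ be the Chebyshev polynomial and $\varphi(x)=(1-\mathsf T_K(1-2x))/(2K^2x)$. At $x=\sin^2\theta$ it equals $\sin^2(K\theta)/(K^2\sin^2\theta)$. So $\varphi(0)=1$ and $0\le\varphi\le\min\{1,1/(K^2x)\}$ on $[0,1]$. Its degree is $K-1$, and its coefficients have absolute sum at most $\mathsf T_K(3)\le6^K$.

Put $U=8K/r$, $x=a/U$ and $\psi(a)=(1-a)^r\varphi(x)^2$. For $x\le1$ we have $\psi\le1$ and $a\psi\le U/K^2$. For $x\ge1$ we have $\psi\le e^{-8Kx}(6x)^{2K}\le e^{-4Kx}$, and the same two bounds follow.

For the estimator, write
\[
\chi(a)=\sum_{i=0}^{r-1}(1-a)^i+\sum_{0\le i<2K}h_iU^{-i-1}a^i(1-a)^r,\qquad\sum_i\abs{h_i}\le36^K .
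\]
Estimate the first sum by the index of the first success, capped at $r$. Its root mean square is at most $\min\{r,\sqrt2/a\}$. Estimate $a^i(1-a)^r$ by the indicator of exactly $i$ successes in the first $r+i$ trials, divided by $\binom{r+i}i\ge U^{-i}$. The resulting estimator of the second sum is bounded by $36^Kr$. It vanishes unless the first $r$ trials have at most $2K$ successes, an event of probability at most $4^K(1-a/2)^r$. Its root mean square is therefore at most $72^Kre^{-ra/4}\lesssim72^K/(a+1/r)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:unknown}]
For $n<28$ the second branch is of constant order and there is nothing to prove. Otherwise put
\[
r=\lfloor n/14\rfloor,\qquad K=\max\bigl\{1,\lfloor\min\{r/2,\ \tfrac1{1000}\ln(m/V)\}\rfloor\bigr\},
\]
so that $rK\asymp n\min\{n,\ln(m/V)\}$. Let $G=2^J$ be the largest power of two not exceeding $\min\{rK,N^{p/(p+2)}\}$.

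\emph{The functional.} Fix an agent and a selector. For a node of depth less than $J$, let $a,a'$ be the masses of its two child cells, and let $b,b'$ be the integrals of $g$ over them. Its Haar energy is
\[
\cE(g)=\frac{(ba'-b'a)^2}{aa'(a+a')}=\frac{aa'}{a+a'}\Bigl(\frac ba-\frac{b'}{a'}\Bigr)^2,
\]
and is zero if $aa'=0$. Then $\norm{\Pi_cg}^2=(\int g\,dP)^2+\sum\cE(g)$, with the sum over the nodes. Define
\[
Q_c=\Bigl(\int g\,dP\Bigr)^2+\sum(ba'-b'a)^2\,\chi(a)\chi(a')\chi(a+a').
\]
This multiplies each energy by $(1-\psi(a))(1-\psi(a'))(1-\psi(a+a'))\in[0,1]$. Hence $Q_c\le\norm{\Pi_cg}^2$ for every $c$.

\emph{The bias at $c^*$.} Let $g_0=F\circ u_{c^*}$. We have $\cE(g)\le2\cE(g_0)+2\cE(g-g_0)$ and $\sum\cE(g-g_0)\le\norm{\sigma_{c^*}}^2$. At depth $j$, $\cE(g_0)\le4L^22^{-2j/p}\min(a,a')$. The fraction of a node's energy that is lost is at most $\psi(a)+\psi(a')+\psi(a+a')$, and this times $\min(a,a')$ is at most $24/(rK)$. Since $p\ge3$ and $G\le rK$,
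\[
\norm{\Pi_{c^*}g}^2-Q_{c^*}\lesssim\norm{\sigma_{c^*}}^2+\frac{L^2}{rK}\sum_{j<J}2^{j(1-2/p)}\lesssim\norm{\sigma_{c^*}}^2+L^2G^{-2/p}.
\]

\emph{The statistic.} Split the source's sample into seven parts of size $2r$. Estimate one factor $ba'-b'a$ with empirical means, those for $b,b'$ from part 1 and those for $a,a'$ from part 2. Estimate the other from parts 3 and 4. Estimate the three values of $\chi$ from parts 5, 6 and 7 by Lemma~\ref{lem:poly}, and $(\int g\,dP)^2$ by the product of the mean labels of two parts. The resulting $Z_c$ has mean $Q_c$ given the agent.

An empirical mean attached to a cell of mass $a$ has root mean square at most $a+1/r$. By the independence of the parts, the term of one node has root mean square
\[
\lesssim72^{3K}\frac{(a+1/r)(a'+1/r)}{a+a'+1/r}\le72^{3K}(a+1/r).
\]
Minkowski's inequality over the nodes gives
\[
(\E Z_c^2)^{1/2}\lesssim72^{3K}(1+J+G/r)\lesssim e^{13K}(\ln n+K)\lesssim(m/V)^{1/18}.
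\]
The last term of Lemma~\ref{lem:select} is thus of order at most $(m/V)^{-4/9}\le n^{-4/3}\le G^{-2/p}$, where we used $G\le n^2$. The mean squared error is $\lesssim\tau_2^2+L^2G^{-2/p}+G/N$, as claimed.
\end{proof}

\section{Lower bounds}\label{app:lower}

Here $\gtrsim$ and $\asymp$ hide constants depending on $k$, while $C$ is absolute. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This is subadditive over products, and $\TV\le H$. For measures, $\norm\cdot$ is the total variation norm.

\subsection{The device: one family of selectors}

Let $B=\lfloor V/\ln2\rfloor\ge V/2$. A state consists of a tag $v\in[B]$ and two groups of $k$ elements, marked $+$ and $-$, each with values and nominal weights. For $b\in\{\pm1\}^B$, the selector $c_b$ gives the group marked $b_v$ its nominal weights and the other group weight zero. These $2^B\le e^V$ selectors form $\cC$. Below, $b'$ is $b$ with coordinate $v$ flipped.

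For $G\ge1$, place in $[0,1]^p$ cubes of side $w\asymp G^{-1/p}$, at mutual distance at least $w$, with lowest corners $o_0$ and $o_{i,\pm}$ for $i\in[G]$. For $z\in[0,1]^p$, let $(i,v,z)$ denote the state with tag $v$ and groups $\iota(o_{i,\pm}+wz)$. We call $i$ its \emph{region}. The \emph{idle} state has both groups equal to $\iota(o_0)$.

Let $\lambda\le\lambda_G:=w/(8k^2)\asymp G^{-1/p}$. Suppose that a function $g$ on some of these states satisfies
\begin{equation}\label{eq:real}
\abs g\le\lambda,\qquad\abs{g(i,v_1,z_1)-g(i,v_2,z_2)}\le2\lambda\norm{z_1-z_2}_\infty\quad\text{whenever }b_{v_1}=b_{v_2}.
\end{equation}
By Lemma~\ref{lem:chart}(ii), $g$ is a $1$-Lipschitz function of the configuration selected by $c_b$. By McShane's theorem and clipping, it is the response of a member of $\cG$ under $c_b$.

We use Assouad's argument in the following form.

\begin{lemma}\label{lem:assouad}
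For each $b$ take a population with selector $c_b$ whose agents are generated by a latent variable $\Sigma$. Suppose that $\Sigma$ determines the design and that $(\Sigma,b)$ determines the response. Suppose also that $\Sigma$ determines disjoint sets $\cS_1,\dots,\cS_B$ of states, each of mass $s(\Sigma)/B$, such that flipping $b_v$ changes the response by $2\lambda$ on $\cS_v$. Let $\mathbf P_b$ be the joint law of the data and the target's $\Sigma$. If $\mathbf P_b(s(\Sigma)\ge s_0)\ge\frac34$ and $\TV(\mathbf P_b,\mathbf P_{b'})\le\frac12$ for all $b$ and $v$, then every learner has risk at least $\lambda s_0/4$ for some $b$.
\end{lemma}

\begin{proof}
For the same $\Sigma$ and the same predictor, the losses on $\cS_v$ under $b$ and $b'$ add up to at least $2\lambda s(\Sigma)/B$. Integrating against $\min(\mathbf P_b,\mathbf P_{b'})$, the two expected losses add up to at least $(2\lambda s_0/B)(\frac34-\frac12)$. Average over $b$ and sum over $v$.
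\end{proof}

\subsection{Diffuse populations: Theorems~\ref{thm:exact} and~\ref{thm:known}}

Let $\Sigma=(\epsilon_i)_{i\le G}$ be independent uniform signs. The common design puts mass $s_0$ uniformly on the states $(i,v,z)$ and the rest on the idle state. The response is $g(i,v,z)=\lambda\epsilon_ib_v$, and zero at the idle state, so \eqref{eq:real} holds. Noisy labels take the values $\pm1$ with mean $g$. Two such labels with means $\lambda$ and $-\lambda$ have $H^2\le2\lambda^2$.

\paragraph{The known-selector terms.} Fix $b$ and take $s_0=1$. The sources are independent of the target's signs. Flipping the target's $\epsilon_i$ changes $g$ by $2\lambda$ on a set of mass $1/G$. It changes the law of the data by $\TV\le N/G$ for exact labels, and by $H^2\le2N\lambda^2/G$ for noisy ones. Take $G=2N$ in the first case and $G=\lceil N^{p/(p+2)}\rceil$ in the second, with $\lambda$ a small multiple of $\lambda_G$. The argument of Lemma~\ref{lem:assouad}, applied to the signs, gives the first term of all three rates.

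\paragraph{Exact labels.} Couple a source under $b$ and $b'$ by using the same states and flipping $\epsilon_i$ in each region that contains a sampled state of tag $v$. The labels agree unless some region contains both a sampled state of tag $v$ and another sampled state. The target's labels, given its signs, agree unless it samples tag $v$. Hence
\[
\TV(\mathbf P_b,\mathbf P_{b'})\le\frac{Ns_0}B+\frac mB\min\Bigl\{ns_0,\ \frac{n^2s_0^2}G\Bigr\}.
\]
Take $\lambda=\lambda_G$. The choice $G=1$, $s_0=\frac18\min\{s,V/(mn)\}$ gives risk $\gtrsim\min\{s,V/(mn)\}$. The choice $G=\lceil s^2/X\rceil$, $s_0=s/8$ gives risk $\gtrsim\min\{s,s^{1-2/p}X^{1/p}\}$. This completes the proof of Theorem~\ref{thm:exact}.

\paragraph{Known designs.} Take $s_0=1$ and condition on the states of a source. Suppose that a region contains $q$ states of tag $v$ and $q'$ others. Let $Y$ and $Y'$ be the posterior means of its sign given these two sets of labels. Relative to the product of the two marginal laws, the labels of the region have density $1+YY'$ under $b$ and $1-YY'$ under $b'$. So $H^2\le2\,\E Y^2\,\E Y'^2$.

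By Pinsker's inequality, $\E Y^2$ is at most twice the mutual information between the sign and the $q$ labels. The labels are independent given the sign and each carries information at most $\lambda^2$, so $\E Y^2\le2q\lambda^2$. Thus $H^2\le8qq'\lambda^4$. The expected sum of $qq'$ over the regions is at most $n^2/(GB)$, and therefore
\[
H^2(\mathbf P_b,\mathbf P_{b'})\le\frac{2N\lambda^2}B+\frac{8mn^2\lambda^4}{GB}.
\]
Take $G=\lceil X^{-p/(p+4)}\rceil$ and let $\lambda$ be a small multiple of $\min\{\sqrt{V/N},X^{1/(p+4)}\}$. Lemma~\ref{lem:assouad} completes the proof of Theorem~\ref{thm:known}.

\subsection{Two lemmas for unknown designs}

\begin{lemma}[Isolating one moment]\label{lem:moment}
For $2\le j\le K$ there is a signed measure $\pi_j$ on $I=[1/(16K),K/8]$ with
\[
\int e^{-t}t^q\,d\pi_j=\mathbf 1\{q=j\}\quad(1\le q\le K),\qquad\int te^t\,d\abs{\pi_j}\le(CK/j^2)^{j-1}.
\]
\end{lemma}

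\begin{proof}
Let $Q$ be a polynomial of degree less than $K$ with $\abs{Q(t)}\le e^{2t}$ on $I$. Then $\tilde Q(t)=Q(t)(1-2t/K)^K$ has degree less than $2K$ and is bounded by $1$ on $I$.

Map $I$ affinely onto $[-1,1]$. Since $I$ has length at least $K/16$, the complex circle $\abs t=j^2/(4K)$ lands within $h=16j^2/K^2$ of $-1$. It thus lies in the ellipse with foci $\pm1$ and semi-major axis $1+h$. Bernstein's bound for polynomials on this ellipse gives
\[
\abs{\tilde Q}\le\exp\bigl(2K\operatorname{arccosh}(1+h)\bigr)\le\exp(2K\sqrt{2h})\le e^{12j}
\]
on the circle. There also $\abs{1-2t/K}^{-K}\le e^{j^2/K}\le e^j$. By Cauchy's estimate, the coefficient of $t^{j-1}$ in $Q$ has modulus at most $e^{13j}(4K/j^2)^{j-1}\le(CK/j^2)^{j-1}$.

By the Hahn--Banach and Riesz theorems, this coefficient equals $\int e^{-2t}Q\,d\tilde\pi$ for all $Q$ of degree less than $K$, where $\tilde\pi$ is a signed measure on $I$ of norm at most $(CK/j^2)^{j-1}$. Take $d\pi_j=d\tilde\pi/(te^t)$.
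\end{proof}

\begin{lemma}[Nearest neighbors]\label{lem:nn}
Let $z_1,\dots,z_j$ be independent and uniform in $[0,1]^p$, with $j\ge2$ and $p\ge3$. Put $\delta_l=\min_{l'\ne l}\norm{z_l-z_{l'}}_\infty$. Then $\E\prod_l\delta_l^{-1}\le(4j)^j$.
\end{lemma}

\begin{proof}
For every $z$ we have $\Pr(\norm{z-z_1}_\infty\le x)\le\min\{1,2x\}^3$, so $\E\norm{z-z_1}_\infty^{-2}\le12$. Bound $\delta_l^{-1}$ by $\sum_{l'\ne l}\norm{z_l-z_{l'}}_\infty^{-1}$ and expand the product. Each of the fewer than $j^j$ terms is a product over the $j$ edges of a graph in which every vertex has one outgoing edge. Such a graph consists of trees attached to cycles. Integrating out a leaf costs at most $\sqrt{12}$. Once the trees are gone, integrating out one vertex of a cycle costs at most $12$ by Cauchy--Schwarz. This removes two edges and leaves a path. So each term has mean at most $12^{j/2}$.
\end{proof}

\subsection{Masking the selector in one region}

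Fix $K\ge2$ and put $a=\alpha/K$, where $\alpha$ is a small absolute constant. A \emph{site} is a pair $x=(v,z)$, and $dx$ denotes the uniform law on sites or on tuples of sites. Let $\xi(x,\theta)$ be the law of a pair consisting of the site $x$ and a label in $\{\pm1\}$ of mean $\theta$. It is affine in $\theta$. A region will carry an intensity $\Lambda$ on labelled sites, of total mass $t$, of one of two kinds.
\begin{itemize}
\item A \emph{diffuse} intensity has parameter $\epsilon\in\{\pm1\}$ and mass $t=a$. It is $\Lambda=a\int\xi(x,\lambda\epsilon b_v)\,dx$.
\item A \emph{clump} of order $j\in\{2,\dots,K\}$ has as parameters sites $x_1,\dots,x_j$ with distinct $z_l$, signs $\theta\in\{\pm1\}^j$, a nonempty set $S\subseteq[j]$ and a mass $t\in I$. It is
\[
\Lambda=\frac t{\abs S}\sum_{l\in S}\xi_l,\qquad\xi_l=\xi(x_l,\lambda\theta_l\delta_l),
\]
with $\delta_l$ as in Lemma~\ref{lem:nn}.
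\end{itemize}
Since $\delta_l\le1$ and $\delta_l+\delta_{l'}\le2\norm{z_l-z_{l'}}_\infty$, the response of a clump satisfies \eqref{eq:real} for \emph{every} $b$. For a signed measure $\nu$ on parameters, put $M_q(\nu)=\int e^{-t}\Lambda^{\otimes q}\,d\nu$. If $\nu$ is a probability measure, $M_q(\nu)/q!$ is the part with $q$ points of the law of the mixed Poisson process.

\begin{proposition}[Masking]\label{prop:mask}
For $\alpha$ small enough there are probability measures $\nu_b$ on the parameters, $b\in\{\pm1\}^B$, with the following properties.
\begin{enumerate}
\item[(a)] The law of $t$ does not depend on $b$, and its mean lies in $[a/2,2a]$. Moreover $\int_{\rm clumps}te^t\,d\nu_b\le C\alpha a$.
\item[(b)] $\norm{\nu_b-\nu_{b'}}\le1/B$, and the two measures agree on the diffuse parameters.
\item[(c)] For $0\le q\le K$, the measure $M_q(\nu_b)$, computed with the diffuse intensities of $b$, does not depend on $b$.
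\end{enumerate}
\end{proposition}

\begin{proof}
Let $\nu^\circ$ be uniform on the two diffuse parameters. We write its moment of order $j$ as the moment of a signed mixture of clumps, and then subtract that mixture from a common positive background.

\emph{The signed mixture.} By definition,
\[
M_j(\nu^\circ)=e^{-a}a^j\,\E_\epsilon\int\bigotimes_{l\le j}\xi(x_l,\lambda\epsilon b_{v_l})\,dx .
\]
Because $\xi$ is affine in the mean,
\[
\xi(x_l,\lambda\epsilon b_{v_l})=\sum_{\theta_l=\pm1}\frac{1+\theta_l\epsilon b_{v_l}/\delta_l}2\;\xi_l .
\]
The two coefficients sum to $1$, and each has modulus at most $1/\delta_l$. The measure $M_j(\nu^\circ)$ is symmetric, so we may replace $\xi_1\otimes\dots\otimes\xi_j$ by its symmetrization. By polarization this is $\frac1{j!}\sum_S(-1)^{j-\abs S}(\sum_{l\in S}\xi_l)^{\otimes j}$.

Define a signed measure on the clumps of order $j$ by setting, for each $(\theta,S)$,
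\[
d\eta_{b,j}=e^{-a}a^j(-1)^{j-\abs S}\frac{\abs S^j}{j!}\;\E_\epsilon\prod_{l\le j}\frac{1+\theta_l\epsilon b_{v_l}/\delta_l}2\;dx\,d\pi_j(t).
\]
Lemma~\ref{lem:moment} and the identities above give
\begin{equation}\label{eq:cancel}
M_q(\eta_{b,j})=\mathbf 1\{q=j\}\,M_j(\nu^\circ)\qquad(1\le q\le K).
\end{equation}
The integrals converge absolutely by the next step.

\emph{The background.} For every $b$, the measure $\abs{\eta_{b,j}}$ is dominated by the measure given on each $(\theta,S)$ by
\[
d\bar\eta_j=(ea)^j\prod_l\delta_l^{-1}\,dx\,d\abs{\pi_j}(t).
\]
There are at most $4^j$ pairs $(\theta,S)$, and $j^j\le j^{2(j-1)}$. Lemmas~\ref{lem:moment} and~\ref{lem:nn} therefore give
\[
\int te^t\,d\bar\eta_j\le(16eaj)^j(CK/j^2)^{j-1}\le a(C'\alpha)^{j-1}.
\]
For small $\alpha$, using $t\ge1/(16K)$ in the second bound,
\begin{equation}\label{eq:mass}
\sum_jj\int te^t\,d\bar\eta_j\le C\alpha a,\qquad\sum_jj\norm{\bar\eta_j}\le C\alpha^2 .
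\end{equation}
Let $\nu_b$ be the normalization of the positive measure $\nu^\circ+\sum_{j=2}^K(\bar\eta_j-\eta_{b,j})$.

\emph{The three properties.} Summing $\eta_{b,j}$ over $\theta$ removes its dependence on $b$. So the normalizer and the law of $t$ do not depend on $b$. The normalizer lies in $[1,1+C\alpha^2]$, and (a) follows from \eqref{eq:mass}.

The measures $\eta_{b,j}$ and $\eta_{b',j}$ differ only where some $v_l=v$. The density of $\bar\eta_j$ does not involve the tags, so this set has $\bar\eta_j$-measure at most $(j/B)\norm{\bar\eta_j}$. With \eqref{eq:mass} this gives (b).

In (c), the case $q=0$ follows from (a). For $q=1$, averaging over $\epsilon$ removes $b$ from $M_1(\nu^\circ)$, and $M_1(\eta_{b,j})=0$. For $2\le q\le K$, \eqref{eq:cancel} cancels $M_q(\nu^\circ)$ and leaves only $\sum_jM_q(\bar\eta_j)$.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:unknown}}

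Take $K=\min\{n,\lceil C_1\ln(m/V)\rceil\}$, with a large absolute constant $C_1$ chosen after $\alpha$. The term $N^{-1/(p+2)}$ is already proved. It remains to show that the risk is $\gtrsim\min\{\sqrt{V/N},(nK)^{-1/p}\}$.

We may assume $V\ge C_2nK$ for a large absolute constant $C_2$. Otherwise the minimum is at most a constant times $\min\{\sqrt{V/N},V^{-1/p}\}$. This in turn is at most the geometric mean of the two terms with weights $2/(p+2)$ and $p/(p+2)$, which is $N^{-1/(p+2)}$.

\paragraph{The population.} Let $\bar t$ be the mean of $t$ in Proposition~\ref{prop:mask}, and put $G=\lceil n/\bar t\,\rceil\asymp nK$. Draw the parameters $\Sigma$ of the $G$ regions from $\nu_b^{\otimes G}$. Let $\Lambda$ now be the total intensity on labelled states, $W$ its mass, and $W_{\rm cl}$ the mass in clumps. By (a),
\begin{equation}\label{eq:W}
\E(W-n)^2\le C\alpha n,\qquad\E W_{\rm cl}\le C\alpha n .
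\end{equation}

Put $\varpi(W)=e^{-W}W^n/n!$. By Stirling's formula, $\varpi\le n^{-1/2}$ everywhere and $\varpi\ge n^{-1/2}/C$ when $\abs{W-n}\le\sqrt n$. For small $\alpha$, \eqref{eq:W} gives $\E\varpi(W)\ge n^{-1/2}/C_0$, with $C_0$ absolute and independent of $\alpha$. This expectation does not depend on $b$.

The population for $b$ draws $\Sigma$ with density $\varpi(W)/\E\varpi(W)\le C_0$ relative to $\nu_b^{\otimes G}$, and its agent is the law $\Lambda/W$. Every such agent satisfies \eqref{eq:real}, so the population has selector $c_b$. Its design depends on $\Sigma$ alone.

Let $\cS_v$ be the states of tag $v$ in the diffuse regions. By \eqref{eq:W}, Markov's inequality and the bound $C_0$, we have $W\ge3n/4$ and $W_{\rm cl}\le n/4$ with probability at least $1-C\alpha\ge\frac34$. So the first condition of Lemma~\ref{lem:assouad} holds with $s_0=\frac12$. We now fix $\alpha$, and bound the three contributions to $\TV(\mathbf P_b,\mathbf P_{b'})$.

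\paragraph{The sources.} Let $J_b=\sum_qM_q(\nu_b)/q!$ be the law of the mixed Poisson process in one region. The sample of a source has law
\[
\frac{\E[\varpi(W)(\Lambda/W)^{\otimes n}]}{\E\varpi(W)}=\frac{\E[e^{-W}\Lambda^{\otimes n}/n!]}{\E\varpi(W)},
\]
with expectations under $\nu_b^{\otimes G}$. This is the law of $G$ independent copies of $J_b$, conditioned on having $n$ points in total, with the points in random order. If $K=n$, then by (c) it is the same for all $b$.

If $K<n$, then $J_b$ and $J_{b'}$ differ only on outcomes with more than $K$ points. For $t\le K/8$ we have $\Pr(\mathrm{Poi}(t)\ge K)\le(e/8)^K\le e^{-K}$. By (b), the clumps contribute at most $e^{-K}/B$ to $\norm{J_b-J_{b'}}$. The diffuse parts differ only when some point has tag $v$, so they contribute at most
\[
\sum_{q>K}\frac{e^{-a}a^q}{q!}\cdot\frac{2q}B\le\frac{2a}B\,e^{-K}.
\]
Summing over the regions and the sources, and dividing by $\E\varpi(W)$, the source data differ in total variation by at most
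\[
Cm\sqrt n\,Ge^{-K}/B\le C'(m/V)^2e^{-K}\le\tfrac16 .
\]
Here we used $G\le Cn^2$, $n^3\le m/V$ and a large $C_1$.

\paragraph{The target.} By (b) and the bound on the density, the laws of the target's $\Sigma$ differ by at most $C_0G/B$. This is at most $\frac16$ for large $C_2$. Given $\Sigma$, the target's observations differ only in the labels on $\cS_v$, a set of mass at most $1/B$, so they have $H^2\le2N\lambda^2/B$. Choose $\lambda=\min\{\lambda_G,\frac1{12}\sqrt{V/N}\}$. Then $H\le\frac16$.

The three contributions add up to at most $\frac12$. Lemma~\ref{lem:assouad} gives risk at least $\lambda/8\asymp\min\{\sqrt{V/N},(nK)^{-1/p}\}$, which proves the theorem. \qed

\end{document}
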